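\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\tn}[1]{{\left|\kern-0.25ex\left|\kern-0.25ex\left| #1
  \right|\kern-0.25ex\right|\kern-0.25ex\right|}}

\title{A Short Proof of the Error Bounds for\\ Multi-Index Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-index SMC$^2$ estimator of Jasra, Law and Xu for the states
and static parameter of a discretized hidden Markov model. Their main theorem
bounds the mean square error and the bias of each multi-increment by
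$C(\alpha)/N_\alpha$, where $N_\alpha$ is the sample size and $C(\alpha)$ vanishes
as the discretization is refined. We give a short proof, based on the fact that
neighbouring particle approximations are exact reweightings of one another. The
proof uses only second moments and quotes no convergence theorem for particle
methods. It also gives $C(\alpha)$ in terms of the mean square closeness of the
coupled discretizations, so that the non-standard hypothesis of the original
theorem can be replaced by strong convergence of the coupling.
\end{abstract}

\section{Introduction}

We consider Bayesian estimation of the hidden states and static parameter of a
model that can only be simulated after discretization in several directions, such
as a partially observed stochastic partial differential equation. The multi-index
Monte Carlo (MIMC) method \cite{mimc} expands the expectation of interest into
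mixed differences, called multi-increments, and estimates each one from coupled
samples. Posterior distributions are hard to couple exactly. Jasra, Law and Xu
\cite{jlx} therefore run the SMC$^2$ algorithm \cite{chopin} on an approximate
coupling and correct the output with importance weights. Their estimator is a
signed sum of self-normalized ratios, and their main result
\cite[Theorem 1]{jlx} controls its mean square error (MSE) and its bias.

The difficulty is to keep the cancellation between these ratios when their
denominators are random. For two levels and particle MCMC, the MSE is bounded in
\cite[Theorem 3.1]{jklz1} through a six-term expansion taken from \cite{mlpf}. The
multi-index analysis in \cite{jklz} replaces the denominators by their exact
values. The later work \cite{lwyj} changes the estimator to a single ratio of two
multi-index sums. The proof in \cite{jlx}, which is the only one we know for the
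present estimator, splits the error into seven terms and writes out the treatment
of two. It takes second and fourth moment bounds for particle systems from
\cite{delm}, and refers to a further decomposition in \cite{beskos} for the bias.

Our proof consists of one identity and one stability lemma, and handles the MSE
and the bias together. The identity was used by Hoang, Schwab and Stuart
\cite[Section 5.1]{hss} to construct a multilevel MCMC estimator. What we observe
is that the estimator of \cite{jlx} already satisfies it, for every realization of
the particles. The lemma follows the usual induction over weighting and sampling
steps \cite{crisan}, with the familiar Cauchy--Schwarz bound for the bias of a
ratio (see e.g.~\cite{agapiou}). The same lemma covers both the SMC$^2$ recursion
and the final importance weights. The only result that we quote is that SMC$^2$
has the intended target.

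Section \ref{sec:idea} explains the idea. Sections \ref{sec:form} and
\ref{sec:sim} define the model and the estimator. The theorem is stated in Section
\ref{sec:theory} and deduced there from a lemma and a proposition, which are
proved in the appendix.

\section{High-Level Discussion of the Proof}\label{sec:idea}

For a probability measure $\lambda$, write $\lambda(h)=\int h\,d\lambda$ and
$\|h\|_\lambda=\lambda(h^2)^{1/2}$. All test functions are bounded and measurable.
The reweighting of $\lambda$ by a bounded function $w>0$ is the probability
measure
$$
\lambda^w(h):=\lambda(wh)/\lambda(w).
$$
Since $\lambda(w\phi')=\lambda(w)\lambda^w(\phi')$, any two test functions
$\phi,\phi'$ satisfy
\begin{equation}\label{eq:id}
\lambda(\phi)-\lambda^w(\phi')
=\lambda(\phi-w\phi')+\lambda(w-1)\,\lambda^w(\phi').
\end{equation}
On the coupled path space, two neighbouring posteriors have the form $\pi$ and
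$\pi^w$, where $w$ is the ratio of their likelihoods. Their particle
approximations have the form $\hat\pi$ and $\hat\pi^w$, with the same $w$. Thus
\eqref{eq:id} applies to the exact increment and to its estimator. On its right
side the cancellation has already taken place, because $\phi-w\phi'$ and $w-1$ are
small when the coupling is good. It remains only to know that each particle
approximation is accurate on its own.

\section{Problem Formulation}\label{sec:form}

\subsection{Discretized Model}

The setting is that of \cite{jlx}. Fix $n\geq0$ and data $y_0,\dots,y_n$. The
parameter $\theta\in\Theta$ has prior density $\nu$. At discretization index
$\alpha\in\bbN_0^d$, the hidden Markov chain lives on $\sX_\alpha\subseteq\sX$ and
has initial density $\mu_{\theta,\alpha}$, transition density $f_{\theta,\alpha}$
and observation density $g_{\theta,\alpha}$. The posterior $\pi_{n,\alpha}$ is the
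prior law of $(X_{0:n},\theta)$ reweighted by the likelihood
$$
L_\alpha(x_{0:n},\theta):=\prod_{p=0}^n g_{\theta,\alpha}(x_p,y_p).
$$
The quantity of interest is a bounded family
$\varphi:\bbN_0^d\times\sX^{n+1}\times\Theta\to\bbR$, with members
$\varphi_\alpha$ and supremum norm $\|\varphi\|$.

\subsection{Renormalized Multi-Index Identity}

Let $\cI\subseteq\bbN_0^d$ be a downward closed index set and fix $\alpha\in\cI$.
The multi-increment at $\alpha$ involves the $k_\alpha\leq2^d$ indices
$\alpha(1),\dots,\alpha(k_\alpha)$ in $\bbN_0^d\cap(\alpha-\{0,1\}^d)$. For
$\alpha\neq0$ they are listed in $k_\alpha'=k_\alpha/2$ pairs with
$|\alpha(2i)|=|\alpha(2i-1)|+1$, where $|\cdot|$ is the sum of the coordinates.
Put $\tau_i=(-1)^{|\alpha|-|\alpha(2i)|}$.

We are given couplings $\check\mu_\theta$ and $\check f_\theta$ of the $k_\alpha$
initial laws and transitions. Together with $\nu$ they define a prior law $P$ for
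$z=(x_{0:n}(1),\dots,x_{0:n}(k_\alpha),\theta)$, under which
$(x_{0:n}(j),\theta)$ has the prior law at index $\alpha(j)$. Dependence on the
fixed $\alpha$ is suppressed. Set
$\check g_\theta(x,y)=\max_j g_{\theta,\alpha(j)}(x(j),y)$ and
\begin{align*}
\varphi_j(z)&=\varphi_{\alpha(j)}(x_{0:n}(j),\theta), &
L_j(z)&=L_{\alpha(j)}(x_{0:n}(j),\theta),\\
\check L(z)&=\prod_{p=0}^n\check g_\theta(x_p(1:k_\alpha),y_p), &
H_j&=L_j/\check L .
\end{align*}
The approximate coupling is $\xi:=P^{\check L}$. Under
$\pi_j:=\xi^{H_j}=P^{L_j}$, the pair $(x_{0:n}(j),\theta)$ has law
$\pi_{n,\alpha(j)}$. Hence the multi-increment is
\begin{equation}\label{eq:inc}
\Delta\bbE_{\pi_{n,\alpha}}[\varphi_\alpha]
=\sum_{i=1}^{k'_\alpha}\tau_i
\big\{\pi_{2i}(\varphi_{2i})-\pi_{2i-1}(\varphi_{2i-1})\big\}.
\end{equation}
For $\alpha=0$ it is the single term $\pi_1(\varphi_1)$.

\section{Simulation Strategy}\label{sec:sim}

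\subsection{Particle MCMC}

Given $\theta$, the inner particle filter draws $N$ states from
$\check\mu_\theta$. At each later time it resamples them with weights
$\check g_\theta$ and moves them by $\check f_\theta$. Let $u_p$ consist of
$\theta\sim\nu$ and all the variables of this filter up to time $p$. Put
$$
G_p(u_p)=\frac1N\sum_{l=1}^N\check g_\theta(x_p^l(1:k_\alpha),y_p),
$$
and let $\Pi_p$ be the law of $u_p$ reweighted by $G_0\cdots G_p$. A particle MCMC
move at time $p$ proposes a new parameter, runs a new filter, and applies the
Metropolis--Hastings rule for $\Pi_p$. To \emph{select a path} from $u_n$ means to
pick an inner particle with probability proportional to its weight at time $n$,
and to return its ancestral path together with $\theta$.

We use the following exactness property, as does \cite{jlx}; see
\cite[Theorem 4]{andrieu} and \cite[Proposition 1 and Sections 3.2--3.3]{chopin}.
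\emph{For every $N\geq1$, the move at time $p$ leaves $\Pi_p$ invariant, and
selecting a path from $u_n\sim\Pi_n$ gives a draw from $\xi$.}

\subsection{SMC$^2$}

For $p<n$, let the Markov kernel $M_p$ be the move at time $p$ followed by one
more step of the inner filter. Let $M_n$ be the move at time $n$ followed by path
selection. With $\eta_0$ the law of $u_0$, define
$$
\eta_{p+1}=\eta_p^{G_p}M_p,\qquad 0\leq p\leq n.
$$
The exactness property gives $\eta_p^{G_p}=\Pi_p$ by induction, and then
$\eta_{n+1}=\xi$.

The SMC$^2$ algorithm of \cite{jlx} simulates this recursion with $N_\alpha$
particles and multinomial resampling. That is, $\hat\eta_0$ is the empirical
measure of $N_\alpha$ independent draws from $\eta_0$. Given the past,
$\hat\eta_{p+1}$ is the empirical measure of $N_\alpha$ independent draws from
$\hat\eta_p^{G_p}M_p$. The estimator
$\Delta\bbE^{N_\alpha}_{\pi_{n,\alpha}}[\varphi_\alpha]$ is \eqref{eq:inc} with
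each $\pi_j$ replaced by
$$
\hat\pi_j:=\hat\eta_{n+1}^{H_j}.
$$

\section{Theoretical Results}\label{sec:theory}

The assumptions of \cite{jlx} are as follows. Limits are taken in $\cI$ as
$\min_i\alpha_i\to\infty$.
\begin{itemize}
\item[(A1)] There are constants $0<\underline C<\overline C<\infty$ with
$\underline C\leq g_{\theta,\alpha}\leq\overline C$ for all $\alpha\in\cI$ and
$\theta\in\Theta$.
\item[(A2)] For each $n$ and each bounded family $\varphi$ there are constants
$C_\varphi(\alpha)\to0$ such that all bounded scalar random variables
$\beta_1,\dots,\beta_{k'_\alpha}$ satisfy, almost surely,
$$
\sup_z\Big|\sum_{i=1}^{k'_\alpha}\tau_i\beta_i
\{\varphi_{2i}(z)-\varphi_{2i-1}(z)\}\Big|
\leq C_\varphi(\alpha)\sum_{i=1}^{k'_\alpha}|\beta_i|^2.
$$
\end{itemize}
We measure the quality of the coupling by
$$
\delta_\alpha:=\sum_{i=1}^{k'_\alpha}\Big(\|\varphi_{2i}-\varphi_{2i-1}\|_P
+\|\varphi\|\,\|L_{2i}-L_{2i-1}\|_P\Big)\quad(\alpha\neq0),
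\qquad \delta_0:=\|\varphi\|,
$$
and denote the error of the estimator by
$$
D_\alpha:=\Delta\bbE^{N_\alpha}_{\pi_{n,\alpha}}[\varphi_\alpha]
-\Delta\bbE_{\pi_{n,\alpha}}[\varphi_\alpha].
$$

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and let $n\geq0$. There is a constant $c$, depending only on
$n,\underline C,\overline C$, such that for every bounded $\varphi$, every
$\alpha\in\cI$ and all $N,N_\alpha\geq1$,
\begin{equation}\label{eq:main}
\bbE[D_\alpha^2]\leq\frac{c^2\delta_\alpha^2}{N_\alpha},
\qquad
|\bbE[D_\alpha]|\leq\frac{c\,\delta_\alpha}{N_\alpha}.
\end{equation}
If {\rm(A2)} also holds, then $\delta_\alpha\to0$. Both quantities are then at
most $C(\alpha)/N_\alpha$, where
$C(\alpha):=\max\{c\delta_\alpha,c^2\delta_\alpha^2\}\to0$.
\end{theorem}

The last sentence is \cite[Theorem 1]{jlx}.

\begin{proof}
Put $\rho=(\overline C/\underline C)^{n+1}$. By (A1), each of $G_p$, $H_j$ and
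$L_j$ has supremum at most $\rho$ times its infimum. In the terminology of the
appendix, $\eta_0$ is a $1$-approximation of itself. We reach $\hat\pi_j$ from it
by $n+2$ sampling steps, the first with the identity kernel, and $n+2$
reweightings. By Lemma \ref{lem:stab}, each $\hat\pi_j$ is therefore a
$K$-approximation of $\pi_j$, with $K$ depending only on $n$ and $\rho$. This
gives \eqref{eq:main} for $\alpha=0$.

For $\alpha\neq0$, fix $i$ and put $w=H_{2i-1}/H_{2i}=L_{2i-1}/L_{2i}$. Then
$\pi_{2i-1}=\pi_{2i}^w$ and $\hat\pi_{2i-1}=\hat\pi_{2i}^w$, so Proposition
\ref{prop:pair} bounds the error in the $i$th term of \eqref{eq:inc}. Moreover,
$$
\|\cdot\|_{\pi_{2i}}\leq\sqrt\rho\,\|\cdot\|_P,\qquad
|w-1|\leq\underline C^{-(n+1)}|L_{2i}-L_{2i-1}|.
$$
Summing over $i$ gives $\tn{D_\alpha}\leq c\delta_\alpha$ in the norm
\eqref{eq:norm}, with $c=6K^2\sqrt\rho\max\{1,\underline C^{-(n+1)}\}$. This is
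\eqref{eq:main}.

Finally, the likelihoods $L_\alpha$, extended by zero, form a bounded family $L$
by (A1). Applying (A2) to $\varphi$ and to $L$, with $\beta$ equal to each
coordinate vector in turn, gives
\begin{equation}\label{eq:delta}
\delta_\alpha\leq2^{d-1}\big(C_\varphi(\alpha)+\|\varphi\|\,C_L(\alpha)\big)
\qquad(\alpha\neq0).
\end{equation}
Hence $\delta_\alpha\to0$.
\end{proof}

\begin{rem}
Read literally, (A2) fails at every $\alpha\neq0$: for
$\varphi_\alpha=(-1)^{|\alpha|}$ and $\beta=(t,0,\dots,0)$ it requires
$2t\leq C_\varphi(\alpha)t^2$ for all $t>0$. Our proof does not exploit this. The
bounds \eqref{eq:main} need only (A1). Inequality \eqref{eq:delta} remains true if
(A2) is imposed only on $\varphi$ and $L$, if $\sum|\beta_i|^2$ is replaced by its
square root, or if the supremum is weakened to $\|\cdot\|_P$. Up to a constant, it
also follows from (A2) for the functions $\varphi_jH_j$ and $H_j$ that occur in
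the appendix of \cite{jlx}, since $L_j=\check LH_j$ and $H_j\geq1/\rho$.
\end{rem}

\subsection{MIMC considerations}

The numbers $\delta_\alpha$ are bounded uniformly in $\alpha$. By
\eqref{eq:delta}, $C(\alpha)$ is thus at most a fixed multiple of
$C_\varphi(\alpha)+C_L(\alpha)$ for $\alpha\neq0$. Any decay rate assumed for the
constants in (A2) passes to $C(\alpha)$. This includes the product rate of
\cite[Assumption 1(b)]{jlx}, so Theorem \ref{thm:main} can take the place of the
original in the cost analysis there. As in \cite{jlx}, that rate is an assumption,
and we do not derive it from mixed regularity of the model. Nor do we try to
optimize the dependence of $c$ on $n$.

The condition $\delta_\alpha\to0$ is of the mean square type used for two levels
in \cite{jklz1}, and it can be checked directly. Suppose that $\sX$ is a metric
space, and that $\varphi_\alpha$ and $g_{\theta,\alpha}$ do not depend on $\alpha$
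and are Lipschitz in the states, uniformly in $\theta$. Under (A1),
$\delta_\alpha$ is then at most a constant times
$$
\max_{i,p}\big\|\operatorname{dist}\big(x_p(2i),x_p(2i-1)\big)\big\|_P ,
$$
which tends to zero when the coupled discretizations converge strongly.

\section{Conclusion}

The MSE and bias bounds for multi-index SMC$^2$ follow from the accuracy of each
particle approximation separately, together with the identity \eqref{eq:id}. For
the constant in these bounds to vanish, it is enough that neighbouring likelihoods
and test functions become close in mean square under the coupled prior.

\appendix
\section{Main Proofs}

For a square integrable random variable $Y$, write $\|Y\|_2=\bbE[Y^2]^{1/2}$. The
norm
\begin{equation}\label{eq:norm}
\tn{Y}:=\max\big\{\sqrt{N_\alpha}\,\|Y\|_2,\ N_\alpha|\bbE[Y]|\big\}
\end{equation}
measures MSE and bias at once. If $|V|\leq b$, then $\|VY\|_2\leq b\|Y\|_2$. Also
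$|\bbE[VY]|\leq\|V\|_2\|Y\|_2$. Hence
\begin{equation}\label{eq:prod}
|V|\leq b\ \text{ and }\ \sqrt{N_\alpha}\,\|V\|_2\leq b
\qquad\Longrightarrow\qquad \tn{VY}\leq b\tn{Y}.
\end{equation}
For $K\geq1$, call a random probability measure $m$ a \emph{$K$-approximation} of
a fixed probability measure $\lambda$ if, for every test function $h$,
$$
\bbE[m(|h|)]\leq K\lambda(|h|)
\qquad\text{and}\qquad
\tn{m(h)-\lambda(h)}\leq K\|h\|_\lambda .
$$

\begin{lem}\label{lem:stab}
Let $m$ be a $K$-approximation of $\lambda$.
\begin{itemize}
\item[\rm(a)] If $G>0$ and $\sup G\leq\rho\inf G$, then $m^G$ is a
$2K^2\rho^2$-approximation of $\lambda^G$.
\item[\rm(b)] Let $M$ be a Markov kernel, and let $m'$ be the empirical measure of
$N_\alpha$ points that, given $m$, are independent with law $mM$. Then $m'$ is a
$2K$-approximation of $\lambda M$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Scale $G$ so that $\lambda(G)=1$. Then $1/\rho\leq G\leq\rho$, and
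$$
\bbE[m^G(|h|)]\leq\rho\,\bbE[m(G|h|)]\leq K\rho\,\lambda^G(|h|).
$$
For the second condition we may assume $\lambda(Gh)=0$, because centring $h$ under
$\lambda^G$ leaves the error unchanged and does not increase $\|h\|_{\lambda^G}$.
The error is then
$$
m^G(h)=m(Gh)+V\,m(Gh),\qquad V:=\frac{1-m(G)}{m(G)}.
$$
Here $|V|\leq\rho$ and
$\sqrt{N_\alpha}\|V\|_2\leq\rho K\|G\|_\lambda\leq K\rho^{3/2}$, while
$\tn{m(Gh)}\leq K\|Gh\|_\lambda\leq K\sqrt\rho\,\|h\|_{\lambda^G}$. By
\eqref{eq:prod},
$$
\tn{m^G(h)}\leq(1+K\rho^{3/2})K\sqrt\rho\,\|h\|_{\lambda^G}
\leq2K^2\rho^2\|h\|_{\lambda^G}.
$$

(b) First, $\bbE[m'(|h|)]=\bbE[m(M|h|)]\leq K\lambda M(|h|)$. Next,
$$
m'(h)-\lambda M(h)=\{m'(h)-m(Mh)\}+\{m(Mh)-\lambda(Mh)\}.
$$
Conditioning on $m$ shows that the first term has mean zero and second moment at
most $\bbE[m(M(h^2))]/N_\alpha\leq K\|h\|_{\lambda M}^2/N_\alpha$. Its norm is
thus at most $\sqrt K\|h\|_{\lambda M}$. The second term has norm at most
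$K\|Mh\|_\lambda\leq K\|h\|_{\lambda M}$, by Jensen's inequality.
\end{proof}

\begin{prop}\label{prop:pair}
Let $w>0$ be bounded, and suppose that $m$ and $m^w$ are $K$-approximations of
$\lambda$ and $\lambda^w$, respectively. If $\phi,\phi'$ are test functions with
$|\phi'|\leq B$, then
$$
\tn{\{m(\phi)-m^w(\phi')\}-\{\lambda(\phi)-\lambda^w(\phi')\}}
\leq K\|\phi-\phi'\|_\lambda+6K^2B\,\|w-1\|_\lambda .
$$
\end{prop}

\begin{proof}
Subtracting the constant $\lambda^w(\phi')$ from both $\phi$ and $\phi'$ changes
neither the error nor $\phi-\phi'$. So we may assume $\lambda^w(\phi')=0$ and
$|\phi'|\leq2B$. Then $V:=m^w(\phi')$ satisfies $|V|\leq2B$ and $\tn{V}\leq2KB$.
By \eqref{eq:id}, applied to $m$ and to $\lambda$, the error equals
$$
(m-\lambda)(\phi-w\phi')+V\,\lambda(w-1)+V\,(m-\lambda)(w-1).
$$
Since $|\phi-w\phi'|\leq|\phi-\phi'|+2B|w-1|$, the first term has norm at most
$K\|\phi-\phi'\|_\lambda+2KB\|w-1\|_\lambda$. The second has norm at most
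$2KB\|w-1\|_\lambda$. By \eqref{eq:prod} with $b=2KB$, the third has norm at most
$2K^2B\|w-1\|_\lambda$. Adding these bounds and using $K\geq1$ completes the
proof.
\end{proof}

\end{document}
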